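# Least Change Secant Methods for Complementarity Problems beyond the Two Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract**

Arenas, Martínez and Pérez apply least change secant updates to the Kanzow–Kleinmichel reformulation of the nonlinear complementarity problem. Their theory requires a good initial point, a good initial matrix and, for a superlinear rate, a Dennis–Moré condition. We consider a regular, possibly degenerate, solution at which the Jacobian is Lipschitz and compatible with the update. We prove that there is a ball, independent of the initial matrix, such that every run that stays in it converges Q-superlinearly. Thus convergence alone implies superlinear convergence, and a simple shortening of the steps gives local convergence from every initial matrix. For uniform P-functions with a bounded, Lipschitz and compatible Jacobian, a preassigned bound on the step lengths gives superlinear convergence from every point and every matrix, without a line search. For linear problems with a hidden Minkowski matrix, and updates in an affine space containing that matrix, the unmodified method converges superlinearly from every point and almost every matrix.

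**Key words:** complementarity problems; least change secant updates; arbitrary initial matrix; global convergence; superlinear convergence

## 1 Introduction

Given a continuously differentiable map $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ with

$$x\ge0,\qquad F(x)\ge0,\qquad x^TF(x)=0. \tag{1}$$

Many equilibrium models of mechanics and economics have this form [1]. For $\lambda\in(0,4)$, Kanzow and Kleinmichel [2] use the function

$$\varphi(u,v)=\sqrt{(u-v)^2+\lambda uv}-u-v$$

to turn (1) into the nonsmooth system $\Phi(x)=0$, where $\Phi_i(x)=\varphi(x_i,F_i(x))$.

Arenas, Martínez and Pérez [3] solve this system by a Newton-like iteration in which $F'(x_k)$ is replaced by a least change secant approximation $A_k$. Their main result has two parts. The first [3, Theorem 5.1] is a theorem of two neighborhoods: it asserts linear convergence when $x_0$ is near a solution $x^*$ and $A_0$ is near $F'(x^*)$. The second [3, Theorem 5.2] asserts that a convergent run is superlinear if it also satisfies a condition of Dennis–Moré type.

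The two neighborhoods come from the smooth theory [4],[5]. They remain in the superlinear results of Sun and Han for complementarity problems [6] and in the explicit rates of Lin, Ye and Zhang [7]. When $A_0$ is arbitrary, the usual route to a superlinear rate needs a summability condition on the errors or on the steps [8],[9].

For linear equations, Broyden's method with unit steps converges globally when singular matrices are avoided [10],[11]. The global results that we know for nonlinear problems test the progress of each step. Examples are the line searches of [9],[12], the smoothing method of Li and Fukushima for the NCP [13], which is superlinear without strict complementarity, and the safeguards of [14],[15].

In this work we prove the following.

1. Under local assumptions H1–H4, every run with unit steps that stays in a fixed ball around $x^*$ converges superlinearly. Nothing is assumed about $A_0$, about the size of the iteration matrices or their inverses, or about summability. In particular, the Dennis–Moré hypothesis can be deleted (Theorem 3.1, Corollary 3.1).
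2. Under the same assumptions, the second neighborhood disappears if steps that leave a ball around $x_0$ are shortened (Theorem 3.2). With unit steps, it may be any closed ball that produces no singular iteration matrix at $x^*$ (Theorem 3.3).
3. For uniform P-functions whose Jacobian is bounded, Lipschitz and compatible with the update, both neighborhoods disappear under a preassigned bound on the steps. Each iteration evaluates $F$ once, and no step is tested for progress or rejected (Theorem 4.1). Our hypotheses on $F$ are not weaker than those of [13]. The gain is that the whole family of projection updates is covered, with neither smoothing nor a line search.
4. For linear problems with a P-matrix and a compatible update, unit steps converge from all initial data exactly when the generalized Newton method converges from all points (Theorem 5.1). This holds for hidden Minkowski matrices. For that class and unstructured updates, it survives bounded nonlinear perturbations that are small in relation to the initial matrix error (Theorem 5.2). For linear P-matrix problems and affine update spaces, almost no $A_0$ leads to a singular iteration matrix (Theorem 5.3).

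Our regularity assumption is stronger than the one printed in [3]. Example 6.1 shows that the printed assumption does not guarantee that the first step exists.

Several tools are borrowed. Lemma 3.1 is a form of the classical projection estimate [4],[9],[10]. Separating good from bad iterations is familiar from [16], and diminishing step bounds are standard for subgradient methods. Lemma 5.1 is a perturbed version of the monotone convergence argument for Newton's method and policy iteration [17, Section 13.3],[18], applied to the matrix class of [19]. The main new observation is that one large update reduces the squared matrix error by more than a whole preceding stretch of small updates can increase it, however long the stretch.

The paper is arranged as follows. Section 2 collects properties of the reformulation. Section 3 contains the algorithm and its local theory. Sections 4 and 5 treat global convergence with bounded steps and with unit steps. Section 6 gives examples, and Section 7 closes with some remarks.

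## 2 Properties of the reformulation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\mathbf 1$ for the vector of ones. Inequalities and positive parts $(\cdot)^+$ are taken entrywise.

With $\tau=(\lambda-2)/2\in(-1,1)$,

$$\varphi(u,v)+u+v=\sqrt{(u+\tau v)^2+(1-\tau^2)v^2} \tag{2}$$

is a norm on $\mathbb R^2$. The gradients of $\varphi$ at nonzero points fill the ellipse

$$\Gamma=\{(a,b):(a+1)^2-2\tau(a+1)(b+1)+(b+1)^2=1-\tau^2\}. \tag{3}$$

Put $\Gamma(u,v)=\{\nabla\varphi(u,v)\}$ for $(u,v)\ne(0,0)$, and $\Gamma(0,0)=\Gamma$. This set-valued map has a closed graph. Let $\kappa=1/(2-\sqrt\lambda)$.

**Lemma 2.1.** Let $(a,b)\in\Gamma$.

(a) For all $(u,v)$ we have $au+bv\le\varphi(u,v)$, with equality if $(a,b)\in\Gamma(u,v)$.

(b) We have $a,b\in[-2,0]$ and $a+b\le-1/\kappa$.

(c) The function $\varphi$ is Lipschitz with constant 2 in each variable, and $\frac12\varphi^2$ has a Lipschitz gradient.

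*Proof.* Part (a) is the Cauchy–Schwarz inequality for the norm (2). Taking $(u,v)=(\pm1,0),(0,\pm1),(1,1)$ gives (b), and (b) gives the first claim in (c). The map $\varphi\nabla\varphi$, extended by zero, is positively homogeneous of degree one and smooth off the origin. Hence it is Lipschitz. $\square$

A *pair* consists of diagonal matrices $D_a=\operatorname{diag}(a_i)$ and $D_b=\operatorname{diag}(b_i)$ with every $(a_i,b_i)\in\Gamma$. It is a *pair at $x$* if $(a_i,b_i)\in\Gamma(x_i,F_i(x))$ for all $i$. There is only one pair at $x$ unless $x_i=F_i(x)=0$ for some $i$. Every pair at $x$ satisfies

$$\Phi(x)=D_ax+D_bF(x). \tag{4}$$

**Lemma 2.2.** Let $\Phi(x^*)=0$, let $F'$ be Lipschitz near $x^*$, and put $J=F'(x^*)$. There is $L$ such that, for all $x$ near $x^*$ and all pairs at $x$,

$$\|\Phi(x)-(D_a+D_bJ)(x-x^*)\|\le L\|x-x^*\|^2. \tag{5}$$

*Proof.* By (4), the vector on the left is $D_ax^*+D_bF(x^*)+O(\|x-x^*\|^2)$. Put $w=(x_i,F_i(x))$ and $w^*=(x_i^*,F_i(x^*))$. The $i$th entry of $D_ax^*+D_bF(x^*)$ vanishes if $w^*=0$. Otherwise $\varphi$ is smooth near $w^*$, and that entry equals

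$$\nabla\varphi(w)^Tw^*=\varphi(w)+\nabla\varphi(w)^T(w^*-w)-\varphi(w^*)=O(\|w-w^*\|^2).\qquad\square$$

Recall that $A$ is a *P-matrix* if each $v\ne0$ has an index with $v_i(Av)_i>0$. The map $F$ is a *uniform P-function* if, for some $m>0$,

$$\max_i\,(x_i-z_i)(F_i(x)-F_i(z))\ge m\|x-z\|^2\quad\text{for all }x,z. \tag{6}$$

Strongly monotone maps have this property. For a continuous uniform P-function, (1) has exactly one solution [20].

**Lemma 2.3.** If $\mathcal K$ is a compact set of P-matrices, there is $\mu$ such that $\|(D_a+D_bA)^{-1}\|\le\mu$ for all pairs and all $A\in\mathcal K$.

*Proof.* If $v_i(Av)_i>0$, Lemma 2.1(b) gives $a_iv_i+b_i(Av)_i\ne0$. So these matrices are nonsingular, and they form a compact set. $\square$

## 3 Algorithm and local convergence theory

Fix a closed convex set $S\subseteq\mathbb R^{n\times n}$ and an inner product norm $\|\cdot\|_\star$ on matrices, scaled so that $\|A\|\le\|A\|_\star$. Distances and projections of matrices refer to this norm. Let

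$$V(x,z)=\{A\in S:A(z-x)=F(z)-F(x)\}.$$

With the Frobenius norm, projection onto $V(x,z)$ gives the "good" Broyden update when $S=\mathbb R^{n\times n}$, Schubert's update when $S$ is a sparsity pattern, and Powell's symmetric update when $S$ consists of the symmetric matrices. For each $x$, fix a nonempty set $\mathcal D(x)$ of pairs at $x$.

**Algorithm 1.** Given $x_0\in\mathbb R^n$ and $A_0\in\mathbb R^{n\times n}$, for $k=0,1,\dots$:

1. Stop if $\Phi(x_k)=0$. Otherwise take $(D_a,D_b)\in\mathcal D(x_k)$ and set $B_k=D_a+D_bA_k$.
2. If $B_k$ is nonsingular, set $p_k=-B_k^{-1}\Phi(x_k)$. Otherwise take any nonzero $p_k\in\ker B_k$.
3. Choose $t_k\in(0,1]$, and set $s_k=t_kp_k$ and $x_{k+1}=x_k+s_k$.
4. Let $A_{k+1}$ be the projection of $A_k$ onto $V_k=V(x_k,x_{k+1})$.

We use three rules for $t_k$.

- **Unit steps:** $t_k=1$.
- **Ball rule:** put $R=\|\Phi(x_0)\|^{1/2}$. Take $t_k=1$ if $\|x_k+p_k-x_0\|<R$, and otherwise any $t_k$ for which $\|x_{k+1}-x_0\|<R$.
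- **Bounded steps:** $t_k=\min\{1,h_k/\|p_k\|\}$, where $h_k=h(k+1)^{-r}$ with fixed $h>0$ and $r\in(\frac12,1]$.

With unit steps, this is Algorithm 2 of [3] for as long as that algorithm is defined. Step 2 only adds a way to continue past a singular matrix.

Put $e_k=\|x_k-x^*\|$ and $d_k=\|A_{k+1}-A_k\|_\star$. We say that a run *converges superlinearly* to $x^*$ if it stops at $x^*$, or if it is infinite and $\sum_k(e_{k+1}/e_k)^2<\infty$. The second alternative implies Q-superlinear convergence.

### 3.1 Local assumptions

**H1.** $\Phi(x^*)=0$. We write $J=F'(x^*)$.

**H2.** $F'$ is Lipschitz near $x^*$.

**H3.** There is $\mu$ such that $\|(D_a+D_bJ)^{-1}\|\le\mu$ for all $x$ near $x^*$ and all pairs in $\mathcal D(x)$.

**H4.** There is $\alpha$ such that, for all $x,z$ near $x^*$, the set $V(x,z)$ is nonempty and
$$\operatorname{dist}(J,V(x,z))\le\alpha\max\{\|x-x^*\|,\|z-x^*\|\}.$$

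Assumptions H1, H2 and H4 are those of [3]. If $F'(x)\in S$ near $x^*$, then H2 implies H4, because $\int_0^1F'(x+t(z-x))\,dt\in V(x,z)$.

If $J$ is a P-matrix, H3 holds for every choice of $\mathcal D$. It also holds under BD-regularity, that is, when the set $\partial_B\Phi(x^*)$ of limits of Jacobians of $\Phi$ contains no singular matrix. In that case let $\mathcal D(x)$ consist of the pairs at $x$ with $D_a+D_bF'(x)\in\partial_B\Phi(x)$. This set is nonempty, as one sees by taking limits along $x+t\mathbf 1$, and it imposes no restriction unless $x_i=F_i(x)=0$ for some $i$. Every limit of $D_a+D_bJ$ as $x\to x^*$ then lies in $\partial_B\Phi(x^*)$, and H3 follows by compactness. Strict complementarity is never assumed.

Set $\eta=1/(40\mu)$. Fix $\rho>0$ so that H2–H4 and (5) hold on $\mathcal B=\{x:\|x-x^*\|\le\rho\}$, and

$$5\alpha\rho\le\eta,\qquad 10\mu L\rho\le1. \tag{7}$$

These constants do not depend on $A_0$. From (5) and H3,

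$$\|\Phi(x)\|\ge\frac{9}{10\mu}\|x-x^*\|\qquad(x\in\mathcal B). \tag{8}$$

We call iteration $k$ *quiet* if $d_k\le\eta$, and *corrective* otherwise. We write $\omega_k=\operatorname{dist}(J,V_k)$ and $\Delta_k=\|A_k-J\|_\star$.

### 3.2 A theory with one neighborhood

The first lemma estimates an update. It matters that the last term of (9) does not involve the size of $A_k$.

**Lemma 3.1.** Let $T$ be any matrix and let $\omega=\operatorname{dist}(T,V_k)$. Then

$$\|A_{k+1}-T\|_\star^2\le\|A_k-T\|_\star^2-\tfrac12d_k^2+2\omega^2, \tag{9}$$

$$\|(A_k-T)p_k\|\le(d_k+\omega)\|p_k\|. \tag{10}$$

*Proof.* Let $\hat T$ be the projection of $T$ onto $V_k$. Since $\langle A_k-A_{k+1},\hat T-A_{k+1}\rangle_\star\le0$,

$$\|A_{k+1}-T\|_\star^2-\|A_k-T\|_\star^2=-d_k^2+2\langle A_k-A_{k+1},T-A_{k+1}\rangle_\star\le-d_k^2+2d_k\omega.$$

This gives (9). Next, $A_{k+1}s_k=\hat Ts_k$, so $(A_k-T)p_k=(A_k-A_{k+1})p_k+(\hat T-T)p_k$. This gives (10). $\square$

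**Lemma 3.2.** Assume H1–H4. If $x_k\in\mathcal B$ and $d_k+\omega_k\le2\eta$, then $B_k$ is nonsingular, and $\hat e=\|x_k+p_k-x^*\|$ satisfies

$$\hat e\le\tfrac14e_k,\qquad \hat e\le\mu(Le_k+3d_k+3\omega_k)\,e_k. \tag{11}$$

Moreover, $\frac34e_k\le\|p_k\|\le\frac54e_k$ and $e_{k+1}\le e_k-\frac12\|s_k\|$.

*Proof.* Let $H=D_a+D_bJ$. By (10) and $\|D_b\|\le2$,

$$\|(B_k-H)p_k\|\le2(d_k+\omega_k)\|p_k\|\le\frac{\|p_k\|}{10\mu}.$$

Since $\|Hp_k\|\ge\|p_k\|/\mu$, we get $B_kp_k\ne0$. By Step 2, $B_k$ is nonsingular and $B_kp_k=-\Phi(x_k)$. Therefore

$$H(x_k+p_k-x^*)=[H(x_k-x^*)-\Phi(x_k)]+(H-B_k)p_k,$$

and (5) yields

$$\hat e\le\mu Le_k^2+2\mu(d_k+\omega_k)(e_k+\hat e)\le\tfrac1{10}e_k+\tfrac1{10}(e_k+\hat e).$$

Both parts of (11) and the bounds on $\|p_k\|$ follow. Finally, convexity gives $e_{k+1}\le e_k-\frac34t_ke_k\le e_k-\frac35\|s_k\|$. $\square$

**Theorem 3.1.** Assume H1–H4, and let $A_0$ be arbitrary. Consider a run in which $t_k=1$ at every quiet iteration.

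(a) While the iterates remain in $\mathcal B$, at most $4\Delta_0^2/\eta^2$ iterations are corrective. At each of the other iterations, $B_k$ is nonsingular and $e_{k+1}\le e_k/4$.

(b) If all iterates lie in $\mathcal B$, the run converges superlinearly to $x^*$.

*Proof.* If $x_k,x_{k+1}\in\mathcal B$, then $\omega_k\le\alpha\rho\le\eta/5$. If the iteration is also quiet, Lemma 3.2 shows that $B_k$ is nonsingular and $e_{k+1}\le e_k/4$. In that case H4 gives $\omega_k\le\alpha e_k$.

Starting at $k=0$, divide the iterations into consecutive *blocks*. A block consists of quiet iterations $i,\dots,j-1$, possibly none, followed by one corrective iteration $j$. Within a block,

$$\omega_k\le4^{i-k}\frac\eta5\quad(i\le k<j),\qquad\omega_j\le\frac\eta5,\qquad d_j>\eta.$$

Summing (9) with $T=J$ over the block, we obtain

$$\Delta_{j+1}^2\le\Delta_i^2+\frac{2\eta^2}{25}\Big(\frac{16}{15}+1\Big)-\frac{\eta^2}2\le\Delta_i^2-\frac{\eta^2}4.$$

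Hence there are at most $4\Delta_0^2/\eta^2$ blocks. This proves (a).

If the run stops in $\mathcal B$, it stops at $x^*$ by (8). Otherwise all late iterations are quiet, so $e_k$ and $\omega_k$ tend to zero geometrically. Then (9) gives $\sum d_k^2<\infty$, and (11) gives $\sum(e_{k+1}/e_k)^2<\infty$. $\square$

Since $A_0$ is arbitrary, the theorem applies to any tail of a run. This removes the Dennis–Moré hypothesis.

**Corollary 3.1.** Under H1–H4, every run with unit steps that converges to $x^*$ converges superlinearly.

The next two theorems give conditions under which the iterates stay in $\mathcal B$.

**Theorem 3.2.** Assume H1–H4. There is $\epsilon>0$ such that, whenever $\|x_0-x^*\|\le\epsilon$, Algorithm 1 with the ball rule is well defined and converges superlinearly to $x^*$ for every $A_0\in\mathbb R^{n\times n}$. At most $4\Delta_0^2/\eta^2$ iterations have $t_k<1$ or a singular $B_k$.

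*Proof.* We may suppose $x_0\ne x^*$. By (8) and continuity, we can choose $\epsilon$ so that $e_0\le\epsilon$ implies $2e_0\le R\le\rho/2$. The rule keeps the iterates in the open ball of radius $R$ around $x_0$, so a suitable $t_k>0$ always exists. Thus $e_k\le\frac32R\le\rho$, and $V_k\ne\emptyset$ by H4.

At a quiet iteration, Lemma 3.2 gives

$$\|x_k+p_k-x_0\|\le\tfrac14e_k+e_0\le\tfrac78R.$$

So $t_k=1$, and Theorem 3.1 applies. $\square$

Let $\mathcal D_*$ be the set of limits of pairs taken from $\mathcal D(x^j)$ along sequences $x^j\to x^*$.

**Theorem 3.3.** Assume H1–H4. Let $S_0\supseteq S$ be closed and let $\delta>0$. Suppose that $D_a+D_bA$ is nonsingular for every pair in $\mathcal D_*$ and every $A\in S_0$ with $\|A-J\|_\star\le\delta$. Then there is $\epsilon>0$ with the following property. If $e_0\le\epsilon$, $A_0\in S_0$ and $\Delta_0\le\delta$, the run with unit steps is well defined, has every $B_k$ nonsingular, and converges superlinearly to $x^*$.

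*Proof.* By compactness there are $\delta'>\delta$ and $\rho'\in(0,\rho]$ such that $B_k^{-1}$ exists and is uniformly bounded when $e_k\le\rho'$, $A_k\in S_0$ and $\Delta_k\le\delta'$. In that case $e_{k+1}\le Ke_k$ for a constant $K\ge1$. Put $N=4\delta^2/\eta^2$.

Suppose that $e_j\le\rho'$ and $\Delta_j\le\delta'$ for all $j\le k$. Theorem 3.1(a) gives $e_j\le(4K)^N4^{-j}\epsilon$ for $j\le k$. For $\epsilon$ small, independently of $k$, it follows that $e_{k+1}\le Ke_k\le\rho'$. By H4 and (9), it also follows that

$$\Delta_{k+1}^2\le\delta^2+2\alpha^2K^2\sum_{j\le k}e_j^2\le\delta'^2.$$

Induction and Theorem 3.1(b) complete the proof. $\square$

For $S_0=\mathbb R^{n\times n}$ and $\delta<1/(2\mu)$, the hypothesis follows from H3. This is the usual setting of two neighborhoods. If $S$ consists of P-matrices, Lemma 2.3 allows $S_0=S$ and any $\delta$.

## 4 Global convergence with bounded steps

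From now on, $\mathcal D(x)$ is the set of all pairs at $x$.

**Theorem 4.1.** Let $F$ be a uniform P-function. Suppose that $F'$ is bounded and Lipschitz on $\mathbb R^n$, and that $F'(x)\in S$ for all $x$. Then, for every $x_0$ and every $A_0$, Algorithm 1 with bounded steps is well defined and converges superlinearly to the solution $x^*$ of (1). Only finitely many iterations have $t_k<1$ or a singular $B_k$.

*Proof.* Let $\gamma>0$ be a Lipschitz constant of $F'$ for $\|\cdot\|_\star$. By (6), $\max_iv_i(F'(x)v)_i\ge m\|v\|^2$ for all $v$. So the closure of $\{F'(x):x\in\mathbb R^n\}$ is a compact set of P-matrices. Take $\mu$ from Lemma 2.3. Then H1–H4 hold, and we use $\eta$ and $\rho$ from Section 3.

The mean of $F'$ on the segment $[x_k,x_{k+1}]$ lies in $V_k$. Hence the run is well defined, and

$$\operatorname{dist}(F'(x_k),V_k)\le\tfrac12\gamma\|s_k\|. \tag{12}$$

We may assume that the run is infinite. Note that $\|s_k\|\le h_k\to0$. Write $\Phi_k=\Phi(x_k)$, and let $C$ denote constants independent of $k$.

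*1. An error bound.* Let $x\ne x^*$, and let $i$ attain the maximum in (6) for $z=x^*$. Put $w=(x_i,F_i(x))$ and $w^*=(x_i^*,F_i(x^*))$. Since $F$ is Lipschitz, the two entries of $w-w^*$ have the same sign and have modulus at least $\|x-x^*\|/C$. By Lemma 2.1(a),

$$(a^*,b^*)\cdot(w-w^*)\le\varphi(w)\le(a,b)\cdot(w-w^*)$$

for $(a^*,b^*)\in\Gamma(w^*)$ and $(a,b)\in\Gamma(w)$. Lemma 2.1(b) now gives $\|x-x^*\|\le C\|\Phi(x)\|$. Fix $\varepsilon>0$ such that $\|\Phi(x)\|\le2\varepsilon$ implies $\|x-x^*\|\le\rho/2$.

*2. Quiet iterations.* Let iteration $k$ be quiet, with $k$ large, and put $H_k=D_a+D_bF'(x_k)$. By (10) and (12), $\|(B_k-H_k)s_k\|\le\|s_k\|/(10\mu)$. Thus $\|B_ks_k\|\ge9\|s_k\|/(10\mu)$, so $B_k$ is nonsingular and $B_ks_k=-t_k\Phi_k$. Consequently

$$\Phi_k^TH_ks_k\le-\|\Phi_k\|\,\|B_ks_k\|+\frac{\|\Phi_k\|\|s_k\|}{10\mu}\le-\frac4{5\mu}\|\Phi_k\|\|s_k\|.$$

Lemma 2.1(c) and the Lipschitz continuity of $F$ and $F'$ give

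$$\tfrac12\|\Phi_{k+1}\|^2\le\tfrac12\|\Phi_k\|^2+\Phi_k^TH_ks_k+C(1+\|\Phi_k\|)\|s_k\|^2.$$

For large $k$ we conclude that

$$\|\Phi_k\|\ge\frac\varepsilon2\quad\Longrightarrow\quad\|\Phi_{k+1}\|\le\|\Phi_k\|-\frac{\|s_k\|}{2\mu}. \tag{13}$$

Define the globally Lipschitz function

$$U(x)=\|x-x^*\|+3\mu\,(\|\Phi(x)\|-\varepsilon)^+.$$

We claim that every late quiet iteration satisfies

$$U(x_{k+1})\le U(x_k)-\tfrac12\|s_k\|. \tag{14}$$

For large $k$ we have $\|\Phi_{k+1}-\Phi_k\|\le\varepsilon/2$ and $\|s_k\|\le\rho/2$. There are two cases.

- If $\|\Phi_k\|\ge2\varepsilon$, the first term of $U$ grows by at most $\|s_k\|$. By (13), the second falls by at least $\frac32\|s_k\|$.
- If $\|\Phi_k\|<2\varepsilon$, then $x_k,x_{k+1}\in\mathcal B$. By Lemma 3.2, the first term falls by at least $\frac12\|s_k\|$. The second does not grow, because either (13) applies or $\|\Phi_{k+1}\|\le\varepsilon$.

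This proves (14).

*3. The matrices.* Let $\delta_k=\|A_k-F'(x_k)\|_\star$. By (9) and (12),

$$\delta_{k+1}\le\big(\delta_k^2-\tfrac12d_k^2+\tfrac12\gamma^2\|s_k\|^2\big)^{1/2}+\gamma\|s_k\|\le\delta_k+2\gamma\|s_k\|. \tag{15}$$

Hence $\delta_k\le\delta_0+2\gamma\sum_{j<k}h_j$. Since $r>\frac12$, this gives $h_k\delta_k\to0$. At a late corrective iteration, the radicand in (15) is at most $\delta_k^2-\eta^2/4$. So $\delta_k\ge\eta/2$, and

$$\delta_{k+1}\le\delta_k-\frac{\eta^2}{8\delta_k}+\gamma h_k.$$

Put $Z_k=\delta_k+6\gamma U(x_k)\ge0$. Combining the last inequality with (14) and (15), we find for large $k$ that

$$Z_{k+1}-Z_k\le\begin{cases}-\gamma\|s_k\|&\text{at a quiet iteration,}\\[2pt]-\dfrac{\eta^2}{8\delta_k}+Ch_k\le-\dfrac{\eta^2}{16\delta_k}&\text{at a corrective iteration.}\end{cases}$$

Thus $Z_k$ is eventually nonincreasing, and $\delta_k$ is bounded. It follows that only finitely many iterations are corrective, and that $\sum\|s_k\|<\infty$.

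*4. The final phase.* The iterates converge. Since $\sum h_k=\infty$, infinitely many quiet iterations have $t_k=1$. Along these, $\|\Phi_k\|=\|B_ks_k\|\to0$, so the limit is $x^*$.

Lemma 3.2 therefore applies at all late iterations. If $t_k=1$ at one of them, then

$$\|p_{k+1}\|\le\tfrac54e_{k+1}\le\tfrac5{16}e_k\le\tfrac5{12}\|p_k\|\le\tfrac5{12}h_k\le h_{k+1}.$$

So $t_{k+1}=1$ as well. Theorem 3.1, applied to a tail of the run, finishes the proof. $\square$

## 5 Additional convergence results for unit steps

In this section $t_k=1$ for all $k$. We begin with the linear problem, $F(x)=Mx+q$. A *Newton sequence* is a sequence with $x_{k+1}=x_k-(D_a+D_bM)^{-1}\Phi(x_k)$, where $(D_a,D_b)$ is any pair at $x_k$. By (4), this means $(D_a+D_bM)x_{k+1}=-D_bq$.

**Theorem 5.1.** Let $F(x)=Mx+q$, where $M\in S$ is a P-matrix, and let $x^*$ solve (1). The following are equivalent.

(i) Every Newton sequence converges to $x^*$.

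(ii) For every $x_0$ and every $A_0$, every run with unit steps converges superlinearly to $x^*$.

*Proof.* If $A_0=M$, then $A_k=M$ for all $k$. So (ii) implies (i).

Assume (i), and consider an infinite run. Assumptions H1–H4 hold with $\mu$ from Lemma 2.3. Since $M\in V_k$, we have $\omega_k=0$, and (9) gives $d_k\to0$. Put $H_k=D_a+D_bM$. By (10), $\|(H_k-B_k)p_k\|\le2d_k\|p_k\|$. For large $k$, therefore, $B_k$ is nonsingular and

$$H_kx_{k+1}=-D_bq+(H_k-B_k)p_k. \tag{16}$$

This gives $\|x_{k+1}\|\le2\mu\|q\|+2\mu d_k(\|x_k\|+\|x_{k+1}\|)$. Hence the iterates are bounded, and the last term of (16) tends to zero.

By a diagonal argument, choose $k_l\to\infty$ so that, for each $j\ge0$, the points $x_{k_l+j}$ and the pairs used there converge as $l\to\infty$. By (16) and the closed graph of $\Gamma(\cdot,\cdot)$, the limit points form a Newton sequence. By (i), $x^*$ is a cluster point of the run.

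So some $x_k$ lies in $\mathcal B$ after the last corrective iteration. Lemma 3.2 keeps all later iterates in $\mathcal B$, and Theorem 3.1 applies to the tail. $\square$

A *Z-matrix* is a matrix with nonpositive off-diagonal entries. We call $M$ *hidden Minkowski* if there are Z-matrices $X,Y$ and a vector $v>0$ with

$$MX=Y,\qquad Xv>0,\qquad Yv>0;$$

see [19]. The class contains the nonsingular M-matrices, the H-matrices with positive diagonal (Example 6.3), and their inverses.

Multiplying $X$ and $Y$ on the right by a positive diagonal matrix, we may assume $X\mathbf 1\ge\mathbf 1$ and $Y\mathbf 1\ge\mathbf 1$. A Z-matrix with positive row sums is nonsingular and has a nonnegative inverse. This applies to $X$. By Lemma 2.1(b), it also applies to $K=-(D_aX+D_bY)$ for every pair, and

$$K\mathbf 1\ge\mathbf 1/\kappa,\qquad K^{-1}\ge0,\qquad K^{-1}\mathbf 1\le\kappa\mathbf 1. \tag{17}$$

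Moreover, $M$ is a P-matrix. Otherwise $D+(I-D)M$ would be singular for some diagonal $D$ with entries in $[0,1]$, whereas $DX+(I-D)Y$ is nonsingular.

**Lemma 5.1.** Let $M$ be hidden Minkowski. There are $\eta_1>0$, $\theta\in(0,1)$ and $C$, depending only on $M$ and $\lambda$, with the following property. Let $F(x)=Mx+g(x)$, where $g$ has Lipschitz constant $\nu\le\eta_1$. Then $F$ is a uniform P-function. If $x^*$ solves (1), there is a $C$-Lipschitz function $W$ with $W(x^*)=0$ and $W(x)\ge\|x-x^*\|/C$, such that every unit step satisfies

$$d_k\le\eta_1\quad\Longrightarrow\quad W(x_{k+1})\le\theta\,W(x_k).$$

*Proof.* By compactness of the unit sphere, $x\mapsto Mx$ satisfies (6). So does $F$ if $\eta_1$ is small.

Use the coordinates $x=x^*+Xz$, and define

$$G_i(z)=-\varphi\big((x^*+Xz)_i,(F(x^*)+Yz)_i\big),\qquad W(x)=\|z\|_\infty+2\kappa\|G(z)^+\|_\infty.$$

Then $G(0)=0$, and $W$ has the stated bounds. For any pair, Lemma 2.1(a) gives

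$$\Lambda(z):=-D_a(x^*+Xz)-D_b(F(x^*)+Yz)=\Lambda(0)+Kz\ \ge\ G(z). \tag{18}$$

For a pair at $x^*$ we have $\Lambda(0)=0$. Writing $K_*$ for the corresponding matrix $K$, we get $G(z)\le K_*z$.

Suppose $d_k\le\eta_1$. The secant equation gives $\|(A_k-M)s_k\|\le2\eta_1\|s_k\|$. For small $\eta_1$, Lemma 2.3 then shows that $B_ks_k\ne0$. So $B_k$ is nonsingular and, by (4),

$$D_ax_{k+1}+D_b(F(x_k)+A_ks_k)=0.$$

Let $z,z_+$ be the coordinates of $x_k,x_{k+1}$, and let $\Lambda$ and $K$ belong to the pair used at $x_k$. We have $\|F(x_k)-F(x^*)-Yz\|\le\nu e_k$. Hence $\Lambda(z)$ and $G(z)$ are both within $2\nu e_k$ of $-\Phi(x_k)$. Together with the last display, this gives

$$\|\Lambda(z)-G(z)\|_\infty\le\xi,\qquad\|\Lambda(z_+)\|_\infty\le\xi,\qquad\xi:=6\eta_1(e_k+e_{k+1}).$$

From (17), (18) and $\Lambda(0)\ge0$ we obtain

$$G(z_+)\le\xi\mathbf 1,\qquad z_+=K^{-1}(\Lambda(z_+)-\Lambda(0))\le\kappa\xi\mathbf 1. \tag{19}$$

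For a lower bound on $z_+$, let $c_0\ge2/\kappa$ bound the diagonal entries of $K$ for all pairs. Then $c_0I-K\ge0$, so $0\le K^{-1}-I/c_0\le K^{-1}$. It follows that

$$K^{-1}G(z)\le G(z)/c_0+K^{-1}G(z)^+\le K_*z/c_0+\kappa\|G(z)^+\|_\infty\mathbf 1.$$

Therefore

$$z_+=z+K^{-1}(\Lambda(z_+)-\Lambda(z))\ge(I-K_*/c_0)z-\kappa\big(\|G(z)^+\|_\infty+2\xi\big)\mathbf 1. \tag{20}$$

The matrix $I-K_*/c_0$ is nonnegative, and its row sums are at most $\theta_0=1-1/(\kappa c_0)\in[\frac12,1)$. Thus (19) and (20) give

$$W(x_{k+1})\le\theta_0W(x_k)+4\kappa\xi\le\theta_0W(x_k)+C\eta_1\big(W(x_k)+W(x_{k+1})\big).$$

For small $\eta_1$, the claim holds with $\theta=(1+\theta_0)/2$. $\square$

Taking $g$ constant and $A_0=M$ in the lemma verifies condition (i) of Theorem 5.1.

**Corollary 5.1.** Let $F(x)=Mx+q$, where $M\in S$ is hidden Minkowski. For every $q$, $x_0$ and $A_0$, Algorithm 1 with unit steps converges superlinearly to the solution of (1).

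For nonlinear $F$ the initial point can still be arbitrary. The radius allowed for $A_0$ grows in inverse proportion to the nonlinearity.

**Theorem 5.2.** Let $M$ be hidden Minkowski and let $S=\mathbb R^{n\times n}$. There is $c>0$, depending only on $M$, $\lambda$ and $\|\cdot\|_\star$, with the following property. Let $F(x)=Mx+g(x)$, where, for some $\beta,\gamma>0$ and all $x,z$,

$$\|g(x)-g(z)\|\le\beta,\qquad\|g'(x)-g'(z)\|\le\gamma\|x-z\|.$$

If $\sqrt{\beta\gamma}\,(1+\|A_0-M\|_\star)\le c$, then (1) has a unique solution, and Algorithm 1 with unit steps converges superlinearly to it from every $x_0$.

*Proof.* Put $\nu=\sqrt{\beta\gamma}$ and $\ell=\sqrt{\beta/\gamma}$. A central difference with increment $\ell$ gives

$$\|g'(x)\|\le\frac{\beta}{2\ell}+\frac{\gamma\ell}2=\nu.$$

Take $c\le\eta_1$, so that Lemma 5.1 applies. Then H1–H4 hold at the unique solution $x^*$. Below, $C$ depends only on $M$, $\lambda$ and the norm. We have $\|J-M\|_\star\le C\nu$.

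For any matrix $T$, the set $V_k$ contains $T+(F(x_{k+1})-F(x_k)-Ts_k)s_k^T/\|s_k\|^2$. Hence

$$\operatorname{dist}(M,V_k)\le C\nu\min\Big\{1,\frac\ell{\|s_k\|}\Big\},\qquad\operatorname{dist}(J,V_k)\le\frac{C\nu}\ell\max\{e_k,e_{k+1}\}. \tag{21}$$

Form blocks as in Theorem 3.1, with the threshold $\eta_1$ in place of $\eta$. Write $W_k=W(x_k)$ and $\delta_k=\|A_k-M\|_\star$. At a quiet iteration, Lemma 5.1 gives

$$W_{k+1}\le\theta W_k,\qquad(1-\theta)W_k\le C\|s_k\|,\qquad\max\{e_k,e_{k+1}\}\le CW_k.$$

Consider a block $i,\dots,j$. Let $l$ be its first index with $W_l\le\ell$, or let $l=j$ if there is none. By (21),

$$\operatorname{dist}(M,V_k)\le C\nu\theta^{\,l-1-k}\quad(i\le k<l),\qquad\operatorname{dist}(J,V_k)\le C\nu\theta^{\,k-l}\quad(l\le k<j).$$

Sum (9) with $T=M$ on the first range and with $T=J$ on the second. This yields

$$\delta_l\le\delta_i+C\nu,\qquad\|A_j-J\|_\star\le\|A_l-J\|_\star+C\nu.$$

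Hence $\delta_j\le\delta_i+C\nu$. At the corrective iteration, (9) and (21) give

$$\delta_{j+1}^2\le(\delta_i+C\nu)^2-\tfrac12\eta_1^2+C\nu^2\le\delta_i^2-\tfrac14\eta_1^2,$$

provided that $\nu(1+\delta_i)\le c$ and $c$ is small. This proviso holds for the first block, and the inequality passes it on to the next one.

So there are finitely many blocks. An infinite run therefore has $W_k\to0$, and Corollary 3.1 applies. $\square$

Our last result shows that, for linear problems, the kernel step is almost never used. When the $i$th entries of $x_k$ and $F(x_k)$ both vanish, we now take $(a_i,b_i)=\nabla\varphi(1,(A_k\mathbf 1)_i)$. This is formula (15) of [3] with $z=\mathbf 1$.

**Theorem 5.3.** Let $F(x)=Mx+q$ with $M$ a P-matrix, and let $S$ be an affine subspace containing $M$. Use unit steps and the choice of pairs just described. Fix $x_0$ and a matrix $E$. For all but countably many real $t$, the run from $A_0=M+tE$ has every $B_k$ nonsingular. In particular, for each $x_0$, every $B_k$ is nonsingular for almost every $A_0$ in $\mathbb R^{n\times n}$, and for almost every $A_0$ in $S$.

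*Proof.* Let $\mathbb K\subset\mathbb R$ be the field generated by the following finitely many numbers: $\tau$ and $\sqrt{1-\tau^2}$, the entries of $M,q,x_0,E$, the entries of a basis of $S-M$, and the coefficients of the inner product. This field is countable, so all but countably many $t$ are transcendental over it. Fix such a $t$, and suppose that $B_k$ is the first singular matrix of the run.

Put $E_j=A_j-M$. The matrix $E_{j+1}$ is the orthogonal projection of $E_j$ onto $\{Z\in S-M:Zs_j=0\}$. It is found by solving linear systems, and it satisfies

$$\|E_j\|_\star^2=\|E_{j+1}\|_\star^2+\|E_j-E_{j+1}\|_\star^2. \tag{22}$$

The only operations of the run that are not rational are the square roots (2). Hence the points, matrices and pairs up to index $k$ have entries in a field $\mathbb L$ obtained from $\mathbb K(t)$ by adjoining, finitely many times, the square root of a sum of two squares.

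Take $\mu$ from Lemma 2.3, and a rational $\epsilon\ne0$ with $2\mu|\epsilon t|\,\|E\|_\star<1$. Since $t$ is transcendental, $t\mapsto\epsilon t$ defines a field homomorphism $\iota:\mathbb K(t)\to\mathbb R$ that fixes $\mathbb K$. It extends to $\mathbb L$: at each proper quadratic extension, send $\sqrt{u^2+v^2}$ to $\sqrt{\iota(u)^2+\iota(v)^2}$.

Apply $\iota$ entrywise. Equations (3) and (22) are polynomial with coefficients in $\mathbb K$, so $\iota$ preserves them. Thus $(\iota D_a,\iota D_b)$ is a pair, and

$$\|\iota E_k\|_\star\le\|\iota E_0\|_\star=|\epsilon t|\,\|E\|_\star<\frac1{2\mu}.$$

By Lemma 2.3, the matrix $\iota B_k=\iota D_a+(\iota D_b)M+(\iota D_b)(\iota E_k)$ is nonsingular. This contradicts $\det(\iota B_k)=\iota(\det B_k)=0$.

Finally, the set of exceptional $A_0$ is a countable union of semialgebraic sets, so it is measurable. It does not contain $M$, and it meets every line through $M$ in a countable set. Polar coordinates show that it has measure zero. $\square$

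Under the hypotheses of Theorem 5.3, if $M$ is hidden Minkowski, Corollary 5.1 now shows that the method of [3] itself is well defined and superlinearly convergent for every $x_0$ and almost every $A_0$.

## 6 Some examples

**Example 6.1 (the regularity assumption).** In [3], nonsingularity is required only on the set $\mathcal Z_*$ of limits of $\Phi'$ along certain rays ending at $x^*$. Take

$$F(x)=\big(-x_1+2(x_2-1)^2,\ x_2-1\big),\qquad x^*=(0,1),\qquad J=\operatorname{diag}(-1,1).$$

Here $\mathcal Z_*$ consists of the two nonsingular matrices $\operatorname{diag}(\pm\sqrt{4-\lambda},\,\tau-1)$. Start at $(t^2,1+t)$ with $t\ne0$. The first entries of the point and of $F$ are both $t^2$, so $a_1=b_1$. With $A_0=J$, the first row of $B_0$ is zero, however small $t$ is. Thus the assumption of [3] must be strengthened even for a theorem of two neighborhoods.

**Example 6.2 (unit steps may leave the ball).** Let $n=1$, $S=\mathbb R$ and $F(x)=(x-1)(2-x)$. Both $1$ and $2$ solve (1), and H1–H4 hold at $x^*=1$. For $x_0\ne1$ near $1$ we have $b\ne0$. So $A_0$ can be chosen with $B_0=\Phi(x_0)/(x_0-2)$, and the unit step lands at $2$. Hence Theorem 3.2 is false with unit steps in place of the ball rule.

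**Example 6.3 (H-matrices).** We recall why an H-matrix $M$ with positive diagonal is hidden Minkowski [19]. Write $M=A+N$, where $N\ge0$ holds the positive off-diagonal entries. By definition, there is $v>0$ with $(A-N)v>0$. Then $A$ is a Z-matrix with $Av>0$, so $A^{-1}\ge0$. The Z-matrices

$$X=I-A^{-1}N,\qquad Y=A-NA^{-1}N$$

satisfy $MX=Y$, $Xv=A^{-1}(A-N)v>0$ and $Yv=(A-N)v+NXv>0$. In particular, Section 5 covers every strictly diagonally dominant matrix with positive diagonal.

## 7 Conclusions

Under H1–H4, the superlinear rate of a least change secant method does not depend on a good initial matrix. It is enough that the iterates stay in one fixed ball, and the ball rule ensures this from every sufficiently close initial point. For uniform P-functions with a bounded Lipschitz Jacobian that lies in $S$, a preassigned step bound also removes the need for a good initial point. This supplies, for that class, the globalization asked for in [3].

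The results have limits. Global convergence with unit steps is proved only for the linear and nearly linear problems of Section 5. Updates that project the inverse matrix, such as the "bad" Broyden update, are not covered. We have made no numerical tests, and we make no claim about the practical efficiency of the step bound. We also do not know whether, under H1–H4 alone, unit steps converge from most nearby points for almost every fixed $A_0$.
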